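\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Error Rates and Exact Recovery of Spectral Method for\\
Union of Subspaces-Based Random Geometry Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points on a union of subspaces can be clustered by thresholding their inner
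products and applying the spectral method to the resulting graph. For $N$ random
points on two $d$-dimensional subspaces of squared affinity $1-\kappa$, we prove
that this algorithm has expected error rate at most
$C\exp(-c\min\{N\kappa^2,\kappa d\})$. In particular, it recovers every label
once this minimum exceeds a multiple of $\log N$. When $N\kappa\ll d$, we find
the exact constant in the exponent. When $N\ll d$, we prove a lower bound for all
algorithms. It shows that the minimax threshold for exact recovery is
$N\kappa^2=16\log N$, and the spectral method with soft thresholding attains it.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the Union of Subspaces (UoS) model, each class of a data set occupies its own
linear subspace. Subspace Clustering (SC) asks for the classes when the subspaces
are unknown, as in motion segmentation or the grouping of face images. Many SC
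algorithms build a similarity graph on the points and then read the classes from
its leading eigenvectors.

\citet{LG} analyzed both steps for a prototype called Thresholding Inner-Product
Subspace Clustering (TIP-SC). For $N$ points on two $d$-dimensional subspaces of
squared affinity $1-\kappa$, their main theorem bounds the error rate $\gamma$,
with high probability, by
\begin{equation}\label{eq:old}
\gamma\lesssim\frac{\log N}{\kappa^2\min\{N,d\}},
\qquad\text{provided that}\quad
\kappa\gtrsim\Big(\frac{\log N}{d}\Big)^{1/4}.
\end{equation}
They left exact recovery open and gave no lower bound. This leads to the question
studied here:
\begin{itemize}
\item What is the true error rate of TIP-SC, and can any algorithm do better?
\end{itemize}

We show that the error of the unmodified algorithm is exponentially small, and
that $\kappa\gg N^{-1/2}+d^{-1}$ is enough to make it vanish
(Theorem~\ref{thm:main}). Wherever the bound in \eqref{eq:old} is below a small
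constant, the error is in fact zero with high probability. We then determine the
exact exponent (Theorem~\ref{thm:sharp}) and compare it with the best exponent
available to any algorithm (Theorem~\ref{thm:lower}).

\subsection{Related Works and Challenges}

\subsubsection{Guarantees for UoS}

\citet{SC} gave conditions under which sparse subspace clustering creates no edge
between different subspaces. Correct clustering was proved by \citet{HB} and
\citet{PCS} for affinity $O(1/\sqrt{\log N})$. Besides \citet{LG}, the closest
work is that of \citet{WLSB}. They run $K$-subspaces iterations from a TIP-SC
type initialization and obtain exact recovery when, among other conditions, the
affinity is at most $1/2$, each cluster has $\gtrsim d$ points, and
$d\gtrsim\log^3N$. For noisy data, \citet{LWB} bound the error of the global
$K$-subspaces optimum, with polynomial decay in the signal-to-noise ratio. These
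papers allow more than two subspaces. We keep the two-subspace model of Li and
Gu, and obtain exact recovery even when the affinity tends to one and $N\ll d$.

\subsubsection{Spectral Method with Dependent Edges}

Entrywise eigenvector analysis gives sharp results for block models \citep{AFWZ}
and for sub-Gaussian mixtures \citep{AFW}. For smooth kernels, see \citet{AR} and
\citet{MWX} for norm bounds, \citet{KC} for the discrimination of nearby
covariances, and \citet{LPZZ} for entrywise bounds. Norm bounds for
hard-threshold geometric graphs are due to \citet{LMSY}, \citet{LS} and
\citet{FZ}. They cover sparse graphs but lose logarithmic factors. The last paper
proves exact recovery in the Gaussian mixture block model by semidefinite
programming, and leaves exact recovery by a spectral method open in that model.

The obstacle to an entrywise analysis is the following. Once the other points are
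fixed, a row of the adjacency matrix is a discontinuous function of a single
random point. Neither independence nor Lipschitz concentration applies to it.
Our main tool, Lemma~\ref{lem:row}, bounds all moments of all linear functionals
of such a row. It yields both a norm bound without logarithms and an entrywise
expansion.

\section{Preliminaries and Problem Formulation}

We use the semi-random model of \citet{SC}. Let $S_+,S_-\subset\R^n$ be fixed
$d$-dimensional subspaces with orthonormal bases $U_+,U_-$. The label vector
$z\in\{\pm1\}^N$ has $N/2$ entries of each sign. The data are $x_i=U_{z_i}a_i$,
where the $a_i$ are independent and uniform on the unit sphere of $\R^d$. We
choose the bases so that $\Lambda=U_+^\top U_-$ is diagonal with entries in
$[0,1]$, and put
\[
\mathrm{aff}^2=\frac{\tr\Lambda^2}{d},\qquad
\kappa=1-\mathrm{aff}^2,\qquad
s=\min\{N\kappa^2,\kappa d\}.
\]
For an estimate $\hat z\in\{\pm1\}^N$, let
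$\ell(\hat z,z)=\min_\pm\#\{i:\hat z_i\ne\pm z_i\}$. The error rate is
$\gamma=\ell/N$.

A \emph{threshold function} is a function $f(u)=\nu([0,|u|])$, where $\nu$ is a
probability measure with compact support in $(0,\infty)$. With the hard threshold
$f(u)=\one\{|u|\ge t\}$, Algorithm~\ref{alg} is exactly the TIP-SC of \citet{LG}
with $\tau=t/\sqrt d$. We also use the soft thresholds
\[
f_K(u)=K^{-1}\min\{(u^2-1/K)_+,K\},\qquad K\ge1 .
\]

\begin{algorithm}[h]
\caption{TIP-SC with threshold function $f$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A_{ij}=f(\sqrt d\ip{x_i}{x_j})$ for $i\ne j$, and $A_{ii}=0$.
\STATE Compute the span $W$ of the eigenvectors of the two largest eigenvalues of $A$.
\STATE Take a unit vector $w\in W$ orthogonal to the all-ones vector. Output $\mathrm{sgn}(w)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Notations.}
Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on
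$f$. We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|Y\|_m=(\ex|Y|^m)^{1/m}$ for a random variable $Y$. Let $p$ and $q$ be the
values of $\ex A_{ij}$, $i\neq j$, within and between clusters. Put
\[
E=A-\ex A,\quad \theta=\tfrac N2(p-q),\quad
u=\frac{\one}{\sqrt N},\quad v=\frac z{\sqrt N},\quad
Z_i=\frac{z_i(Ez)_i}{\theta}.
\]
Let $D=I-\Lambda^2$ and $Q(a)=a^\top Da$. For uniform $a$ we have
$\ex Q=\kappa$, and $\|D\|_F^2\le\kappa d$. Finally, let $G$ be standard normal
with density $\phi$, and define
\[
\mu(f)=\tfrac12\ex[f(G)(G^2-1)]=\int t\phi(t)\,d\nu(t),\qquad
\sigma^2=\Var f(G),\qquad \eta(f)=\frac{2\mu^2}{\sigma^2}.
\]
Thus $\eta\in(0,1]$ is the squared correlation of $f(G)$ and $G^2$. By dominated
convergence, $K\mu(f_K)\to1$ and $\eta(f_K)\to1$ as $K\to\infty$.

\section{Error Rate of TIP-SC Algorithm}

The first result has no condition on the parameters or on the principal angles.

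\begin{theorem}\label{thm:main}
For every threshold function $f$, all $N,d,n$, and every pair of subspaces,
\[
\ex\gamma\le C\exp\big(-c\min\{N\kappa^2,\kappa d\}\big).
\]
In particular, all labels are recovered with probability at least $1-N^{-10}$ if
\[
\kappa\ge C\Big(\sqrt{\frac{\log N}{N}}+\frac{\log N}{d}\Big).
\]
\end{theorem}

Since $s\ge\kappa^2\min\{N,d\}$, the last condition holds whenever the bound in
\eqref{eq:old} is below a small constant. To see the gain in affinity, let the
subspaces share $d-r$ directions and be orthogonal otherwise, so that
$\kappa=r/d$. Then \eqref{eq:old} requires $r\gtrsim d^{3/4}(\log N)^{1/4}$,
however large $N$ is. For $N\ge d^2$, Theorem~\ref{thm:main} gives error
$Ce^{-cr}$. A constant number of unshared directions therefore suffices for
$99\%$ accuracy, and $C\log N$ of them suffice for exact recovery.

Next we identify the exponent when the first term of the minimum is the smaller.

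\begin{theorem}\label{thm:sharp}
Fix $f$ and $\eps\in(0,1)$. Consider any sequence of models with
\begin{equation}\label{eq:regime}
\kappa\to0,\qquad N\kappa^2\to\infty,\qquad N\kappa=o(d),
\end{equation}
and let $I_f=\eta(f)N\kappa^2/16$. With probability tending to one,
$\gamma\le e^{-(1-\eps)I_f}$. If $(1+\eps)I_f\le\log N$, then also
$\gamma\ge e^{-(1+\eps)I_f}$ with probability tending to one.
\end{theorem}

The last result applies to every algorithm. The algorithm sees the points
themselves and may know $d$ and $\kappa$.

\begin{theorem}\label{thm:lower}
Let $N\to\infty$, $N=o(d)$, $n\ge2d$ and $\kappa>0$. Let $(S_+,S_-)$ be a
uniformly random rotation of a pair with $\Lambda=\sqrt{1-\kappa}\,I$, and let
$z$ be uniform among balanced label vectors. For any algorithm:
\begin{enumerate}
\item[(a)] If $N\kappa^2$ is bounded, then $\gamma$ does not tend to zero in
probability.
\item[(b)] If $N\kappa^2\to\infty$ and $(1+\eps)N\kappa^2/16\le\log N$ for a
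fixed $\eps\in(0,1)$, then $\gamma>e^{-(1+\eps)N\kappa^2/16}$ with probability
tending to one.
\end{enumerate}
\end{theorem}

So for $N=o(d)$, vanishing error is achievable uniformly over the subspaces if
and only if $N\kappa^2\to\infty$, and TIP-SC achieves it. Now let
$N\kappa^2=\alpha\log N$ with $\alpha$ fixed. If $d\gg\sqrt{N\log N}$,
Algorithm~\ref{alg} recovers all labels with probability tending to one for
$\alpha>16/\eta(f)$, and with probability tending to zero for
$\alpha<16/\eta(f)$. If $d\gg N$ and $n\ge2d$, the minimax threshold is
$\alpha=16$. No algorithm succeeds below it, and above it Algorithm~\ref{alg}
succeeds with $f_K$ for a large fixed $K$.

\section{Numerical Values of the Constants}

For the hard threshold $\tau=t/\sqrt d$, the limiting edge density is
$p_t=\pr(|G|\ge t)$, and $\eta=2t^2\phi(t)^2/(p_t(1-p_t))$. The table evaluates
this formula and involves no simulation.
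\begin{center}
\begin{tabular}{c|ccccc}
$t$ & 0.5 & 1 & 1.5 & 2 & 3\\ \hline
$p_t$ & 0.617 & 0.317 & 0.134 & 0.046 & 0.003\\
$\eta$ & 0.262 & 0.541 & 0.652 & 0.537 & 0.131\\
$16/\eta$ & 61.0 & 29.6 & 24.5 & 29.8 & 122
\end{tabular}
\end{center}
A binary graph of density about $13\%$ thus retains about $65\%$ of the optimal
exponent.

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $s$, and hence $N$ and $d$, exceed a large constant. The proof
has four parts:
\begin{itemize}
\item The signal $\theta$ has order $N\kappa$ (Lemma~\ref{lem:pq}).
\item Linear functionals of a row of $E$ have small moments (Lemmas~\ref{lem:good} and~\ref{lem:row}).
\item The norm $\|E\|$ is much smaller than $\theta$ (Lemma~\ref{lem:norm}).
\item Each $\sqrt Nz_iw_i$ is close to $1+Z_i$ (Lemma~\ref{lem:entry}).
\end{itemize}

Let $\zeta$ be one coordinate of a uniform point on the sphere of radius
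$\sqrt d$ in $\R^d$. For a function $g$ and $y\in[0,1]$, put
$\bar g(y)=\ex g(\sqrt y\,\zeta)$. Then $\ex[A_{ij}\mid x_i]$ equals
$p=\bar f(1)$ within a cluster and $\bar f(1-Q(a_i))$ between clusters.
Lemma~\ref{lem:sphere} gives
\begin{equation}\label{eq:Q}
\|Q-\kappa\|_m\lesssim\sqrt{m\kappa/d}+m/d\qquad(m\ge2).
\end{equation}

\begin{lemma}\label{lem:pq}
The function $\bar f$ is $C$-Lipschitz, and $\theta\asymp N\kappa$. Under
\eqref{eq:regime}, $\theta=(\mu+o(1))N\kappa/2$.
\end{lemma}

\begin{proof}
The density $\phi_d(t)\propto(1-t^2/d)_+^{(d-3)/2}$ of $\zeta$ is at most
$Ce^{-t^2/4}$ and tends to $\phi$ locally uniformly. We have
\[
\bar f'(y)=\int ty^{-3/2}\phi_d(t/\sqrt y)\,d\nu(t).
\]
Hence $0\le\bar f'\le C$ on $(0,1]$, $\bar f'\ge c$ on $[1/2,1]$, and
$\bar f'(y)\to\mu$ as $y\to1$ and $d\to\infty$. It follows that
$p-q=\ex[\bar f(1)-\bar f(1-Q)]\asymp\ex Q=\kappa$. Under \eqref{eq:regime},
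\eqref{eq:Q} gives $\ex Q^2=o(\kappa)$. So the values of $Q$ above any fixed
level contribute $o(\kappa)$, and $p-q=(\mu+o(1))\kappa$.
\end{proof}

For $J\subset[N]$, let $\cG_J$ be the event that
\begin{align}
\Big\|\sum_{j\in J}c_j(a_ja_j^\top-I/d)\Big\|_F
 &\le C_0(1+\sqrt N/d)\|c\| &&\text{for all }c\in\R^J,\label{eq:G1}\\
\Big\|\sum_{j\in T}a_ja_j^\top\Big\|
 &\le C_0\Big(1+\frac{|T|}d\log\frac{eN}{|T|}\Big)
 &&\text{for all nonempty }T\subset J.\label{eq:G2}
\end{align}
This event depends only on the points in $J$, and it grows when $J$ shrinks.
Write $\cG=\cG_{[N]}$.

\begin{lemma}\label{lem:good}
For a large absolute constant $C_0$, $\pr(\cG^c)\le4e^{-cd}$.
\end{lemma}

\begin{proof}
View $X_j=d\,a_ja_j^\top-I$ as a vector in $\R^{d^2}$. Its length is at most $d$,
and $\|\ip{X_j}M\|_m\lesssim m\|M\|_F$ by Lemma~\ref{lem:sphere}. So
Lemma~\ref{lem:matrix}(a), in dimension $\max\{N,d^2\}$, gives \eqref{eq:G1}. For
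\eqref{eq:G2}, apply Lemma~\ref{lem:matrix}(b) to each $T$ of size $k$, with
$t^2=d+2k\log(eN/k)$. The failure probabilities sum to at most
$2e^{-d}\sum_{k\le N}(eN/k)^{-k}\le2e^{-d}$.
\end{proof}

Let $x=U_\pm a$ be a new independent point from either subspace. Define
\begin{gather*}
e_j(x)=f(\sqrt d\ip x{x_j})-\ex f(\sqrt d\ip x{x_j}),\\
\Gamma_m(J)=\sup_{\|c\|\le1}
\Big(\ex_x\Big|\sum_{j\in J}c_je_j(x)\Big|^m\Big)^{1/m}.
\end{gather*}
The constant subtracted in $e_j$ is $p$ or $q$. The expectation $\ex_x$ is over
$x$ alone, so $\Gamma_m(J)$ is a function of $(x_j)_{j\in J}$.

\begin{lemma}\label{lem:row}
For every $J\subset[N]$ and every even $m\ge2$,
\[
\|\Gamma_m(J)\one_{\cG_J}\|_m
\lesssim\sqrt m+\sqrt{\frac{mN\kappa}d}+\frac{m\sqrt N}d
\lesssim\frac\theta{\sqrt N}\Big(\sqrt{\frac ms}+\frac ms\Big).
\]
\end{lemma}

\begin{proof}
The second inequality follows from $\theta\asymp N\kappa$. For the first, we may
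assume by the triangle inequality that $J$ lies in one cluster. Then
$\ip x{x_j}=\ip{La}{a_j}$, with $L=I$ or $L=\Lambda$. The coordinates with
$|c_j|>m^{-1/2}$ have $\ell_1$ norm at most $\sqrt m$, and $|e_j|\le1$. So, at an
additive cost of $\sqrt m$, we may restrict $c$ to
\[
\mathcal C_m=\{c:\|c\|\le1,\ \max\nolimits_j|c_j|\le m^{-1/2}\}.
\]
Put $r=\|La\|$, $y_j=La_j$ and $\xi=\sqrt d\,a$.

\emph{Step 1: removing the second harmonic with a bounded function.}
Let $\chi(t)=t^2/(1+t^2)$, and set
\[
\beta(r)=\frac{\Cov(f(r\zeta),\zeta^2)}{\Cov(\chi(r\zeta),\zeta^2)},
\qquad\beta(0)=0,
\]
where the covariances are over $\zeta$. With an independent copy $\zeta'$, the
denominator equals
\[
\frac{r^2}2\,\ex\frac{(\zeta^2-\zeta'^2)^2}{(1+r^2\zeta^2)(1+r^2\zeta'^2)}\ge cr^2 .
\]
Since $f$ vanishes near zero and $\zeta$ is sub-Gaussian,
$\|f(r\zeta)\|_2\lesssim r^6$. Hence $|\beta(r)|\lesssim r^4$. For a unit vector
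$b$, define
\[
h(a,b)=f(\sqrt d\ip{La}b)-\bar f(r^2)
-\beta(r)\big[\chi(\sqrt d\ip{La}b)-\bar\chi(r^2)\big].
\]
Then $|h|\le C$ and, for uniform $b$, $\ex_bh(a,b)^2\lesssim r^8$. Moreover,
\begin{equation}\label{eq:split}
e_j(x)=h(a,a_j)+\beta(r)\big[\chi(\ip\xi{y_j})-\bar\chi(\|y_j\|^2)\big]+\omega_j,
\end{equation}
where $\omega_j=\bar f(r^2)-\ex\bar f(r^2)
+\beta(r)[\bar\chi(\|y_j\|^2)-\bar\chi(r^2)]$.

If $L=I$, then $\omega_j=0$. Otherwise $r^2=1-Q(a)$ and $\|y_j\|^2=1-Q(a_j)$. As
$\bar f$ and $\bar\chi$ are Lipschitz, $\|\omega_j\|_m\lesssim\|Q-\kappa\|_m$.
We have $|\sum c_j\omega_j|\le(\sum\omega_j^2)^{1/2}$. By Minkowski's inequality
and \eqref{eq:Q}, the last term of \eqref{eq:split} therefore contributes at most
$C\sqrt N(\sqrt{m\kappa/d}+m/d)$.

\emph{Step 2: the rough term.}
For $r>0$, the function $h(a,\cdot)$ is an even function of $\ip{La/r}b$. By
construction it is orthogonal to $1$ and to $\ip{La}b^2$, so its spherical
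harmonics have degree at least four. For $r=0$ it vanishes.
Lemma~\ref{lem:harm} and $\ex_bh^2\lesssim r^8$ show that
$H(a,a')=\ex_b[h(a,b)h(a',b)]$ satisfies
\[
|H(a,a')|\lesssim\ip{La}{La'}^4+d^{-2}.
\]
For independent uniform $a,a'$ we have
$\|\ip a{L^2a'}\|_{4m}\lesssim\sqrt{m/d}$, so $\|H\|_m\lesssim m^2/d^2$. By
Lemma~\ref{lem:kernel}, the first term of \eqref{eq:split} contributes at most
$C(\sqrt m+m\sqrt N/d)$.

\emph{Step 3: the smooth term.}
We use second-order concentration on the sphere, in the manner of \citet{BCG}.
Fix a sample in $\cG_J$ and $c\in\mathcal C_m$. Since $|\beta|\le C$, it suffices
to bound $\|F-\ex F\|_m$ for
\[
F(\xi)=\sum_jc_j\chi(\ip\xi{y_j}),\qquad
\nabla^2F=\sum_jc_j\chi''(\ip\xi{y_j})\,y_jy_j^\top .
\]
Let $c_1^*\ge c_2^*\ge\cdots$ be the ordered $|c_j|$. Apply \eqref{eq:G2} to the
sets $\{j:|c_j|>t\}$ and integrate over $t$. Using
$k\log(eN/k)\le\sum_{l\le k}\log(eN/l)$ and
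$\sum_{l\le N}\log^2(eN/l)\lesssim N$, we get
\[
B:=\sup_{\R^d}\|\nabla^2F\|
\lesssim\Big\|\sum_j|c_j|a_ja_j^\top\Big\|
\lesssim c_1^*+\frac1d\sum_lc_l^*\log\frac{eN}l
\lesssim\frac1{\sqrt m}+\frac{\sqrt N}d .
\]
Write $M^\circ=M-(\tr M/d)I$. We have
$(y_jy_j^\top)^\circ=(L(a_ja_j^\top-I/d)L)^\circ+(L^2)^\circ/d$ and
$\|(L^2)^\circ\|_F\le\|D\|_F\le\sqrt{\kappa d}$. So \eqref{eq:G1} gives, at every
point,
\[
\|(\nabla^2F)^\circ\|_F\lesssim B':=1+\sqrt N/d+\sqrt{N\kappa/d}.
\]
The gradient of $\tr\nabla^2F$ is $\sum_jc_j\|y_j\|^2\chi'''(\ip\xi{y_j})y_j$.
By \eqref{eq:G2} its squared length is $\lesssim1+N/d$. Hence
$\Var(\tr\nabla^2F)\lesssim1+N/d$ by Lemma~\ref{lem:sphere}.

Let $\alpha=\ex\tr\nabla^2F/d$ and $\tilde F=F-\alpha\|\xi\|^2/2$. On the sphere,
$\tilde F-F$ is constant. The gradient $\nabla\tilde F$ is odd, so it has mean
zero. Applying Lemma~\ref{lem:sphere} with $m=2$ to its coordinates gives
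\[
\ex\|\nabla\tilde F\|^2\lesssim\ex\|\nabla^2F-\alpha I\|_F^2
=\ex\|(\nabla^2F)^\circ\|_F^2+\frac{\Var(\tr\nabla^2F)}d\lesssim B'^2 .
\]
Also $|\alpha|\le B$, so $\|\nabla\tilde F\|$ is $2B$-Lipschitz. Two more
applications of Lemma~\ref{lem:sphere} give
\[
\|F-\ex F\|_m\lesssim\sqrt m\,\big\|\,\|\nabla\tilde F\|\,\big\|_m
\lesssim\sqrt m\,B'+mB .
\]
Adding the three contributions proves the lemma.
\end{proof}

For $0<\delta\le1$, define the event $\cE(\delta)=\cG\cap\{\|E\|\le\delta\theta\}$.

\begin{lemma}\label{lem:norm}
We have $\ex\|E\|\lesssim\theta/\sqrt s$. If $\delta\ge C/\sqrt s$, then
$\pr(\cE(\delta)^c)\le5e^{-c\delta^2s}$.
\end{lemma}

\begin{proof}
We decouple as in \citet{LG}. Let $T$ be a uniformly random subset of $[N]$.
Since $E$ has zero diagonal, $\|E\|\le4\ex_T\|E_{T,T^c}\|$. Fix $T$, and let
$\psi$ be the supremum of $\Gamma_m(T^c)/m$ over even $m$ and over the two
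subspaces for the new point. Put $\psi_0=C\theta/\sqrt{Ns}$, which is at least
$1$ for large $C$. By Lemma~\ref{lem:row} and Markov's inequality,
\[
\pr(\psi\one_{\cG_{T^c}}>t\psi_0)\le2\sum_{m=2,4,\dots}t^{-m}\le4t^{-2}
\qquad(t\ge2).
\]
So $\ex[\psi\one_{\cG_{T^c}}]\lesssim\psi_0$. Given the points in $T^c$, the rows
of $E_{T,T^c}$ are independent and have length at most $\sqrt N$.
Lemma~\ref{lem:matrix}(a), with the trivial bound $N$ on its failure event,
bounds the conditional mean of $\|E_{T,T^c}\|$ by $C(1+\psi)\sqrt N$. Therefore
\[
\ex\|E\|\lesssim\psi_0\sqrt N+N\pr(\cG^c)\lesssim\theta/\sqrt s,
\]
because $Ne^{-cd}\lesssim N/d\le N\kappa/s$.

Take a unit vector $y$ with $|y^\top Ey|=\|E\|$. Replacing $x_i$ by any other
point lowers $\|E\|$ by at most $2|y_i|\sum_j|y_j|\le2\sqrt N|y_i|$. The squares
of these bounds sum to $4N$. Lemma~\ref{lem:product}(a) now gives
$\pr(\|E\|>\ex\|E\|+\delta\theta/2)\le e^{-\delta^2\theta^2/(32N)}$. Combine this
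with Lemma~\ref{lem:good} and $d\ge s$.
\end{proof}

The next lemma combines a Neumann series, as in \citet{EBW}, with the
leave-one-out idea used by \citet{AFWZ}. Choose the sign of $w$ so that
$\ip wv\ge0$, and define $R_i$ by
\begin{equation}\label{eq:expand}
\sqrt Nz_iw_i=1+Z_i+R_i .
\end{equation}

\begin{lemma}\label{lem:entry}
If $\delta$ is below a small constant, then for all $i$ and all even
$m\in[2,s]$,
\[
\|Z_i\one_{\cE(\delta)}\|_m\lesssim\sqrt{m/s},\qquad
\|R_i\one_{\cE(\delta)}\|_m\lesssim\delta .
\]
\end{lemma}

\begin{proof}
We work on $\cE(\delta)$. We have $A+pI=A_0+E$, where
$A_0=\frac N2(p+q)uu^\top+\theta vv^\top$. Let $w_1,w_2$ be orthonormal leading
eigenvectors of $A+pI$ spanning $W$. By Weyl's inequality their eigenvalues
satisfy $\theta_1,\theta_2\ge\theta/2$. The vectors
\[
y_k=w_k-Ew_k/\theta_k=A_0w_k/\theta_k
\]
lie in $\mathrm{span}(u,v)$, have length at most $2$, and satisfy
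$w_k=\sum_{l\ge0}(E/\theta_k)^ly_k$. Write $w=\sum_k\alpha_kw_k$, and put
$y=\sum_k\alpha_ky_k$ and $y'=\sum_k\alpha_k(\theta/\theta_k)y_k$. Then
\[
w=y+Ey'/\theta+\sum_k\alpha_k\sum_{l\ge2}(E/\theta_k)^ly_k .
\]
We have $\|y-w\|\le2\delta$. Since $w\perp u$, $\|w\|=1$ and $\ip wv\ge0$, it
follows that $\|y-v\|+\|w-v\|\lesssim\delta$. Next, $|\theta/\theta_k-1|\le1$,
$\alpha_k=\ip v{w_k}+O(\delta)$, and $(\theta_k-\theta)\ip v{w_k}=\ip{Ev}{w_k}$.
These give $|\alpha_k(\theta/\theta_k-1)|\lesssim\delta$, so
$\|y'-v\|\lesssim\delta$. Expanding $y,y',y_k$ in the basis $u,v$, we obtain
\begin{equation}\label{eq:R}
|R_i|\lesssim\delta+\sum_{b\in\{\one,z\}}
\Big(\frac{\delta|(Eb)_i|}\theta+\sum_{l\ge2}(2/\theta)^l|(E^lb)_i|\Big).
\end{equation}

Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Put $h_0=b_i$, and
$h_k=\sum_{j\ne i}E_{ij}\big((E^{(i)})^{k-1}b\big)_j$ for $k\ge1$. Splitting a
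walk at its last visit to $i$ gives
\[
(E^lb)_i=\sum_{k=0}^l(E^{l-k})_{ii}\,h_k,\qquad
|(E^{l-k})_{ii}|\le(\delta\theta)^{l-k}.
\]
So the bracket in \eqref{eq:R} is
$\lesssim\delta^2+\delta|h_1|/\theta+\sum_{k\ge2}(2/\theta)^k|h_k|$.

The event $\cE(\delta)$ is contained in
$\cG_{[N]\setminus\{i\}}\cap\{\|E^{(i)}\|\le\delta\theta\}$. Neither this larger
event nor the vector $(E^{(i)})^{k-1}b$ depends on $x_i$, and on the event the
vector has length at most $(\delta\theta)^{k-1}\sqrt N$. Lemma~\ref{lem:row},
with $x_i$ as the new point, gives
\[
\|h_k\one_{\cE(\delta)}\|_m\lesssim\theta^k\delta^{k-1}\sqrt{m/s}\qquad(k\ge1).
\]
The case $k=1$, $b=z$ bounds $Z_i$. Summing the geometric series bounds $R_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ and $c_1$ be small constants, and let $m$ be the largest even
integer below $c_1s$. By Lemma~\ref{lem:entry},
$\|(Z_i+R_i)\one_{\cE(\delta)}\|_m\le1/e$. By \eqref{eq:expand}, Markov's
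inequality and Lemma~\ref{lem:norm},
\[
\pr(z_iw_i\le0)\le e^{-m}+5e^{-c\delta^2s}.
\]
Averaging over $i$ proves the first claim. The second follows from
$\pr(\gamma>0)\le N\ex\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Assume \eqref{eq:regime}. Then $s=N\kappa^2=o(\kappa d)$, and by
Lemma~\ref{lem:pq},
\[
\frac{\theta^2}{2N\sigma^2}=(1+o(1))I_f\asymp s .
\]
Call an event \emph{negligible} if its probability is $e^{-\omega(s)}$. The
remainder $R_i$ will matter only on such an event, so the task is to count the
indices with very negative $Z_i$.

\begin{lemma}\label{lem:count}
Fix $0<b<b'$. Then $\pr(Z_i\le-b)=e^{-(b^2+o(1))I_f}$. If $b'^2I_f\le\log N$,
then with probability tending to one each cluster contains at least
$Ne^{-b'^2I_f}$ indices with $Z_i\le-b$.
\end{lemma}

\begin{proof}
Let $\epsilon_N=(s/(\kappa d))^{1/4}\to0$. Call a point $U_\pm a$ typical if
$|Q(a)-\kappa|\le\epsilon_N\kappa$. By \eqref{eq:Q} with $m=s$, being atypical is
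negligible. Given a typical $x_i$, the variable $\theta Z_i$ is a sum of $N-1$
independent terms bounded by $1$. Its mean is $o(\theta)$, because $\bar f$ is
Lipschitz. Each term has variance $\sigma^2+o(1)$, because
$\sqrt d\ip{x_i}{x_j}$ tends to $G$ in law and $f$ is bounded and almost
everywhere continuous. These estimates are uniform over typical $x_i$. Since
$\sqrt N\ll\theta\ll N$, Lemma~\ref{lem:product}(c) gives the first claim.

For the second, fix $b<b_1<b_2<b'$. By symmetry it suffices to treat cluster $+$.
Take a set $T$ of $\lceil N/s\rceil$ indices in it. For a new point $x$ of $S_+$,
put
\[
V(x)=\frac1\theta\sum_{j\notin T}z_je_j(x),\qquad \pi_t=\pr_x(V(x)\le-t).
\]
Since $|T|=o(N)$, the argument above gives $\ex\pi_{b_2}=e^{-(b_2^2+o(1))I_f}$.

Take two independent new points $x,x'$. Outside a negligible event both are
typical and $|\ip x{x'}|\le\epsilon_N$. Given such a pair,
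$\sqrt d(\ip x{x_j},\ip{x'}{x_j})$ tends in law to a standard normal vector in
$\R^2$. So $\theta(V(x)+V(x'))$ has conditional mean $o(\theta)$ and variance
$(2\sigma^2+o(1))N$. Hence
\[
\ex\pi_{b_2}^2\le\pr(V(x)+V(x')\le-2b_2)\le e^{-(2b_2^2+o(1))I_f}.
\]
By the Paley--Zygmund inequality, the set $\mathcal A$ of samples
$(x_j)_{j\notin T}$ with $\pi_{b_2}\ge\frac12\ex\pi_{b_2}$ has probability at
least $e^{-o(s)}$. Since $\theta\asymp\sqrt{Ns}$, Lemma~\ref{lem:product}(b)
shows that, with probability tending to one, the sample differs from a member of
$\mathcal A$ in at most $(b_2-b_1)\theta$ points. Changing one point changes
every $V(x)$ by at most $1/\theta$. So with probability tending to one,
$\pi_{b_1}\ge\frac12\ex\pi_{b_2}$.

Given such a sample, the number of $i\in T$ with $V(x_i)\le-b_1$ is binomial,
with mean at least $Ne^{-(b_2^2+o(1))I_f}\gg Ne^{-b'^2I_f}\ge1$. It therefore
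exceeds $2Ne^{-b'^2I_f}$ with probability tending to one. Finally,
$Z_i-V(x_i)=\theta^{-1}\sum_{j\in T}E_{ij}$, and given $x_i$ these terms are
independent and centered. By Hoeffding's inequality the difference exceeds
$b_1-b$ with probability $e^{-\Omega(s^2)}$. By Markov's inequality, with
probability tending to one this happens for fewer than $Ne^{-b'^2I_f}$ indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\delta=s^{-1/4}$ and $\eps'=\eps/20$. Then $\pr(\cE(\delta))\to1$ by
Lemma~\ref{lem:norm}. By Lemma~\ref{lem:entry} with $m=2\lfloor s/2\rfloor$, the
event $\cE(\delta)\cap\{|R_i|>\eps'\}$ is negligible.

If $z_iw_i\le0$ and $|R_i|\le\eps'$, then $Z_i\le-(1-\eps')$. So
$\gamma'=N^{-1}\#\{i:z_iw_i\le0\}$ satisfies
$\ex[\gamma'\one_{\cE(\delta)}]\le e^{-((1-\eps')^2+o(1))I_f}$. Since
$\gamma\le\gamma'$, Markov's inequality gives the upper bound.

Conversely, $Z_i\le-(1+2\eps')$ and $|R_i|\le\eps'$ imply $z_iw_i<0$. Apply
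Lemma~\ref{lem:count} with $b=1+2\eps'$ and $b'^2=1+\eps/2$, and discard the
indices with $|R_i|>\eps'$ by Markov's inequality. With probability tending to
one, at least $\frac12Ne^{-(1+\eps/2)I_f}$ indices have $z_iw_i<0$. Since
$\gamma'\to0$ in probability, reversing the sign of $w$ does not help. This gives
the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases $\kappa\to0$ and $s=N\kappa^2$. As in lower bounds for block models
\citep{ZZ}, we reduce to tests of single labels. Here the test is given the
latent coordinates of all other points.

\emph{Step 1: reduction.}
To allow single flips, take $N+1$ points with $z$ uniform on
$\{\sum_iz_i=\pm1\}$. Run the given algorithm on the first $N$ points and label
the last one arbitrarily. With probability at least $1/2$ the first $N$ labels
are balanced. Given this, the first $N$ points follow the model of the theorem,
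and the last point adds at most one error. Because of the random rotation, the
conditional law of the data given their Gram matrix does not depend on $z$. So we
may assume that $\hat z$ is a function of the Gram matrix and of independent
randomness.

Call $i$ a majority index if $z_i=\sum_jz_j$. Let $z^i$ be $z$ with entry $i$
flipped. The map $(z,i)\mapsto(z^i,i)$ is a bijection on the pairs in which $i$
is a majority index. Fix such a pair. For $j\ne i$ put $\epsilon_j=z_iz_j$, so
that $\sum_j\epsilon_j=0$. Then
\[
g=(\sqrt d\ip{x_i}{x_j})_{j\ne i}=M^\top\xi,\qquad\xi=\sqrt d\,a_i,
\]
where column $j$ of $M$ is $a_j$ if $\epsilon_j=1$, and $\sqrt{1-\kappa}\,a_j$
otherwise. Let $\Sigma=M^\top M$. Given $(a_j)_{j\ne i}$, the density of $g$ is a
constant multiple of
\[
(\det\Sigma)^{-1/2}(d-g^\top\Sigma^{-1}g)_+^{(d-N-2)/2}.
\]
Flipping $z_i$ replaces $M$ by $M\Omega$, where
$\Omega=\diag((1-\kappa)^{\epsilon_j/2})$ has determinant one. So the density
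under $z^i$ is at least the density under $z$ on the event
\[
\mathcal B_i=\{Y_i\le0\},\qquad
Y_i=g^\top\big((\Omega\Sigma\Omega)^{-1}-\Sigma^{-1}\big)g .
\]
The remaining entries of the Gram matrix do not involve point $i$. Hence
$\pr_z(\mathcal A\cap\mathcal B_i)\le\pr_{z^i}(\mathcal A)$ for every event
$\mathcal A$ determined by $\hat z$.

Let $k+1<N/2$, and take
$\mathcal A=\{\ell(\hat z,z^i)=\ell(\hat z,z)+1\le k+1\}$. If $\ell\le k$, all
but at most $k$ flips raise $\ell$ by one. If $\ell\le k+1$, at most $k+1$ flips
lower it. Let $\mathcal N$ be the number of majority indices for which
$\mathcal B_i$ holds. Summing over $i$ and averaging over $z$ gives
$\ex[(\mathcal N-k)\one\{\ell\le k\}]\le k+1$. Thus
\begin{equation}\label{eq:flip}
\ex\big[\mathcal N\one\{\ell(\hat z,z)\le k\}\big]\le2k+1 .
\end{equation}

\emph{Step 2: the quadratic form.}
By Lemma~\ref{lem:matrix}(b), $\|\Sigma-I\|\lesssim\sqrt{N/d}+\kappa=o(1)$ with
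probability at least $1-2e^{-N}$. Condition on such $(a_j)_{j\ne i}$. The vector
$\tilde g=\Sigma^{-1/2}g$ consists of $N$ orthonormal coordinates of $\xi$, and
\[
Y_i=\tilde g^\top X\tilde g,\qquad X=P^\top P-I,\qquad
P=\Sigma^{-1/2}\Omega^{-1}\Sigma^{1/2}.
\]
Let $\Delta=\diag(\epsilon_j)$. Since
$\Omega^{-1}=I+\frac\kappa2\Delta+O(\kappa^2)$, we have
$\|X-\kappa\Delta\|=o(\kappa)$. So all eigenvalues of $X$ have modulus
$(1+o(1))\kappa$. Also
$0=\log\det(I+X)=\tr X-\frac12\tr X^2+O(N\kappa^3)$, which gives
$\tr X=(\frac12+o(1))s$.

\emph{Step 3: proof of (a).}
Multiplying $\tilde g$ by an independent positive scalar makes it standard
normal and preserves the sign of $Y_i$. Diagonalizing $X$ and applying Lyapunov's
central limit theorem gives
$\pr_z(\mathcal B_i)=\pr(G\ge\sqrt{s/8})+o(1)$. As $s$ is bounded,
$\ex_z\mathcal N\ge c_2N$ for every $z$ and some $c_2>0$. Suppose that
$\gamma\to0$ in probability. Then for some $k=o(N)$, the event $\ell\le k$ has
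probability $1-o(1)$ given that the first $N$ labels are balanced. The left side
of \eqref{eq:flip} is then at least $c_2N/2-o(N)$, a contradiction.

\emph{Step 4: proof of (b).}
Now \eqref{eq:regime} holds, and the event excluded in Step 2 is negligible. The
difference $Y_i-\kappa g^\top\Delta g$ is a quadratic form in $\xi$ of rank at
most $N$ and operator norm $o(\kappa)$. By Lemma~\ref{lem:sphere}, its centered
$L^s$ norm is $o(\kappa)(\sqrt{Ns}+s)=o(s)$. The conditional mean
$\Sigma_{jj}\in\{1,1-\kappa\}$ of $g_j^2$ is deterministic. So outside a
negligible event,
\begin{equation}\label{eq:Y}
Y_i=\frac s2+\kappa\sum_j\epsilon_j(g_j^2-\ex g_j^2)+o(s).
\end{equation}

Let $\eps'=\eps/20$. Write $t^2=Kf_K(t)+r_K(t)$, so that $0\le r_K(t)\le t^2$.
Given $x_i$, the variables $X_j=r_K(g_j)-\ex r_K(g_j)$ are independent. Their
laws do not depend on $x_i$, because $\Lambda$ is a multiple of $I$. The $g_j$
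are uniformly sub-Gaussian, so $\|X_j\|_2\le\rho_K$ for positive numbers
$\rho_K\to0$ that depend only on $K$. For $l\ge2$,
\[
\ex|X_j|^l\le\|X_j\|_2\|X_j\|_{2l-2}^{l-1}\le\rho_KC^l\,l!,
\]
with $C$ absolute. Bernstein's inequality gives, with $c$ absolute,
\[
\pr\Big(\kappa\Big|\sum_j\epsilon_jX_j\Big|>\frac{\eps's}4\Big)
\le2\exp\Big(-\frac{c\eps'^2s}{\rho_K+\kappa}\Big).
\]
Fix $K$ so large that this is eventually at most $e^{-s}$, and that
$K\mu(f_K)>1-\eps'$.

Delete one majority point, and define $\theta$ and $Z_i$ from the remaining
balanced sample with $f=f_K$. For each remaining majority index $i$, the sum
$\sum_j\epsilon_j(f_K(g_j)-\ex f_K(g_j))$ is within $1$ of $\theta Z_i$. By
\eqref{eq:Y}, for large $N$ and with probability at least $1-2e^{-s}$,
\[
2Y_i/s\le1+\eps'+\vartheta Z_i,\qquad
\vartheta=2\kappa K\theta/s=K\mu(f_K)+o(1)>1-\eps' .
\]
On this event, $Z_i\le-(1+3\eps')$ implies $\mathcal B_i$. Apply
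Lemma~\ref{lem:count} with $b=1+3\eps'$ and $b'^2=1+\eps/2$, noting that
$I_{f_K}\le s/16$. Discarding the exceptional indices by Markov's inequality, we
find that with probability tending to one,
\[
\mathcal N\ge\mathcal N_0:=\tfrac12Ne^{-(1+\eps/2)s/16}.
\]
Take $k=\lfloor Ne^{-(1+\eps)s/16}\rfloor+1$. By hypothesis
$Ne^{-(1+\eps)s/16}\ge1$, so $k=o(\mathcal N_0)$. By Step 1 and \eqref{eq:flip},
\[
\tfrac12\pr\big(\gamma\le e^{-(1+\eps)s/16}\big)\le\pr(\ell\le k)
\le\pr(\mathcal N<\mathcal N_0)+\frac{2k+1}{\mathcal N_0}\to0 .
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Conclusion}

TIP-SC has an exponentially small error rate and recovers all labels without a
refinement step. For $N\ll d$ its exponent is within the explicit factor
$\eta(f)$ of the minimax exponent, and soft thresholding brings this factor
arbitrarily close to one.

We do not claim that the term $\kappa d$ in Theorem~\ref{thm:main} is sharp when
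$N\kappa\gg d$. Nor do we claim optimality among all algorithms when
$N\gtrsim d$, where linear dependencies among the points can carry further
information. Noisy data, sparse graphs and more than two subspaces are not
treated here.

\appendix
\section{Auxiliary Lemmas}

The first three lemmas collect known results. All constants in this appendix are
absolute.

\begin{lemma}[Concentration on the sphere]\label{lem:sphere}
Let $\xi$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$, $d\ge3$, and
let $m\ge2$. For smooth $F$ on $\R^d$,
\[
\|F(\xi)-\ex F(\xi)\|_m\le C\sqrt m\,\big\|\,\|\nabla F(\xi)\|\,\big\|_m .
\]
For $B$-Lipschitz $F$ the left side is at most $C\sqrt mB$. For any matrix $M$,
\[
\|\xi^\top M\xi-\tr M\|_m\le C(\sqrt m\|M\|_F+m\|M\|).
\]
\end{lemma}

The first two bounds are the moment form \citep{AS} of the logarithmic Sobolev
inequality on the sphere. For the third, symmetrize $M$, then apply the first to
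$\xi^\top M\xi$ and the second to $\|M\xi\|$.

\begin{lemma}[Random matrices]\label{lem:matrix}
(a) \citep[Theorem 1]{ALPT} Consider at most $k$ independent random vectors $X_i$
of dimension at most $k$. Suppose that $\|X_i\|\le\sqrt k$ and
$\|\ip{X_i}y\|_m\le\psi m$ for all unit $y$ and even $m$. Then the matrix with
columns $X_i$ has norm at most $C(1+\psi)\sqrt k$ with probability at least
$1-2e^{-c\sqrt k}$. (Pad with zeros to reach the square case.)

(b) \citep[Theorems 5.39 and 5.58]{V} Let $M$ have $k$ independent columns,
uniform on the unit sphere of $\R^d$. Then $\|M\|^2\le C(1+(k+t^2)/d)$ with
probability at least $1-2e^{-t^2}$. If $k\le d$, then
$\|M^\top M-I\|\le C\sqrt{k/d}$ with probability at least $1-2e^{-k}$.
\end{lemma}

\begin{lemma}[Independent variables]\label{lem:product}
Let $X=(X_1,\dots,X_k)$ have independent coordinates.

(a) \citep[Theorem 6.7]{BLM} Let $Y=F(X)$, and let $Y_i$ be the infimum of $F$
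over coordinate $i$. If $\sum_i(Y-Y_i)^2\le V$ always, then
$\pr(Y>\ex Y+t)\le e^{-t^2/(2V)}$.

(b) \citep[Corollary 7.4]{BLM} The Hamming distance from $X$ to a set
$\mathcal A$ exceeds $t+\sqrt{(k/2)\log(1/\pr(X\in\mathcal A))}$ with probability
at most $e^{-2t^2/k}$.

(c) (Bernstein's inequality and Kolmogorov's converse; see \citealp[Lemma
8.1]{LT}.) Let the $X_i$ be centered, real and uniformly bounded, with total
variance $V$. Along any sequence with $\sqrt V\ll t\ll V$,
$\log\pr(\sum_iX_i\ge t)=-(1+o(1))t^2/(2V)$.
\end{lemma}

\begin{lemma}\label{lem:harm}
Let $b$ be uniform on the unit sphere of $\R^d$, $d\ge3$, and let $e,e'$ be unit
vectors. Let $g$ and $g'$ be square-integrable functions of $\ip eb$ and
$\ip{e'}b$ respectively, with no harmonics of degree below four. Then
\[
|\ex gg'|\le C\|g\|_2\|g'\|_2\big(\ip e{e'}^4+d^{-2}\big).
\]
\end{lemma}

\begin{proof}
We use the addition theorem and Laplace's formula \citep[Chapter 2]{AH}. Let
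$P_l$ be the Gegenbauer polynomials with $P_l(1)=1$, and let $t=\ip e{e'}$. If
$g_l,g_l'$ are the coefficients in the orthonormal zonal bases, then
$\ex gg'=\sum_{l\ge4}g_lg_l'P_l(t)$. Also
$P_l(t)=\ex(t+\mathrm i\sqrt{1-t^2}\,Y)^l$, where $Y$ is a coordinate of a
uniform unit vector in $\R^{d-1}$. The base of this power has modulus at most
one. So for $l\ge4$, $|P_l(t)|\le\ex(t^2+Y^2)^2\le C(t^4+d^{-2})$. The
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The last lemma replaces a power of a sum by an elementary symmetric polynomial.
This device is familiar from work on limited independence \citep{SSS,GY}.

\begin{lemma}\label{lem:kernel}
Let $a,a'$ be i.i.d., and let $b_1,\dots,b_k$ be i.i.d.\ and independent of them.
Let $|h|\le1$ and $H(a,a')=\ex_b[h(a,b_1)h(a',b_1)]$. For even $m\ge2$,
\[
\Big(\ex_b\sup_{c\in\mathcal C_m}\ex_a\Big|\sum_jc_jh(a,b_j)\Big|^m\Big)^{1/m}
\le C\sqrt m+2\sqrt{k\|H\|_m}.
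\]
\end{lemma}

\begin{proof}
For $t\in\mathcal C_m$, let $S=\sum_jt_j$, and let $\mathsf e_l$ be the $l$th
elementary symmetric polynomial of $t$. We claim that
\begin{equation}\label{eq:newton}
S^m\le2^mm!\,\mathsf e_m+(C\sqrt m)^m .
\end{equation}
As $m$ is even, we may assume $S\ge0$.

Suppose first that $S\ge4\sqrt m$. We show by induction that
$l\mathsf e_l\ge(S/2)\mathsf e_{l-1}>0$ for $1\le l\le m$. The case $l=1$ is
clear. Newton's identity reads
\[
l\mathsf e_l=S\mathsf e_{l-1}
+\sum_{r=2}^l(-1)^{r-1}\mathsf e_{l-r}\sum_jt_j^r .
\]
Here $|\sum_jt_j^r|\le m^{1-r/2}$, and the induction hypothesis gives
$0<\mathsf e_{l-r}\le(2m/S)^{r-1}\mathsf e_{l-1}\le(\sqrt m/2)^{r-1}\mathsf e_{l-1}$.
So the sum over $r$ has modulus at most
$\sqrt m\,\mathsf e_{l-1}\le(S/4)\mathsf e_{l-1}$. This completes the induction,
and yields $m!\,\mathsf e_m\ge(S/2)^m$.

Suppose next that $S<4\sqrt m$. For complex $y$ we have
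$|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$. Hence $|\prod_j(1+t_jy)|\le e^{9m/2}$ on
the circle $|y|=\sqrt m$. Cauchy's estimate gives
$m!\,|\mathsf e_m|\le e^{9m/2}m^{m/2}$, so \eqref{eq:newton} holds again.

Apply \eqref{eq:newton} to $t_j=c_jh(a,b_j)$. For distinct $j_1,\dots,j_m$, put
$T_{j_1\dots j_m}=\ex_a\prod_lh(a,b_{j_l})$. Summing over ordered tuples of
distinct indices,
\[
\ex_a[m!\,\mathsf e_m]=\sum c_{j_1}\cdots c_{j_m}T_{j_1\dots j_m}
\le\Big(\sum T_{j_1\dots j_m}^2\Big)^{1/2}.
\]
The right side does not depend on $c$. By independence,
$\ex_bT_{j_1\dots j_m}^2=\ex H(a,a')^m$. So the expectation of the right side is
at most $(k\|H\|_m)^{m/2}$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2022)]{AFW} E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.}, 2022.
\bibitem[Abbe et al.(2020)]{AFWZ} E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
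\bibitem[Adamczak et al.(2011)]{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.}, 2011. arXiv:1012.0294.
\bibitem[Aida and Stroock(1994)]{AS} S. Aida, D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1994.
\bibitem[Amini and Razaee(2021)]{AR} A. Amini, Z. Razaee. Concentration of kernel matrices with application to kernel spectral clustering. \emph{Ann. Statist.}, 2021.
\bibitem[Atkinson and Han(2012)]{AH} K. Atkinson, W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer, 2012.
\bibitem[Bobkov et al.(2017)]{BCG} S. Bobkov, G. Chistyakov, F. G\"otze. Second-order concentration on the sphere. \emph{Commun. Contemp. Math.}, 2017.
\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
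\bibitem[Eldridge et al.(2018)]{EBW} J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis--Kahan. \emph{ALT}, 2018.
\bibitem[Fernandez V and Zhu(2026)]{FZ} M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem[Gopalan and Yehudayoff(2020)]{GY} P. Gopalan, A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory Comput.}, 2020.
\bibitem[Heckel and B\"olcskei(2015)]{HB} R. Heckel, H. B\"olcskei. Robust subspace clustering via thresholding. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem[Kammoun and Couillet(2023)]{KC} A. Kammoun, R. Couillet. Covariance discriminative power of kernel clustering methods. \emph{Electron. J. Stat.}, 2023.
\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
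\bibitem[Li and Gu(2019)]{LG} G. Li, Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906; \emph{ICML}, 2021.
\bibitem[Li and Schramm(2023)]{LS} S. Li, T. Schramm. Spectral clustering in the Gaussian mixture block model. Preprint, 2023.
\bibitem[Lin et al.(2026)]{LPZZ} Z. Lin, G. Pan, Z. Zhang, Y. Zhou. Multi-kernel spectral clustering: entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704.
\bibitem[Liu et al.(2026)]{LWB} H. Liu, P. Wang, L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.
\bibitem[Liu et al.(2023)]{LMSY} S. Liu, S. Mohanty, T. Schramm, E. Yang. Local and global expansion in random geometric graphs. \emph{STOC}, 2023.
\bibitem[Mao et al.(2026)]{MWX} C. Mao, Y. Wu, J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
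\bibitem[Park et al.(2014)]{PCS} D. Park, C. Caramanis, S. Sanghavi. Greedy subspace clustering. \emph{NIPS}, 2014.
\bibitem[Schmidt et al.(1995)]{SSS} J. Schmidt, A. Siegel, A. Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 1995.
\bibitem[Soltanolkotabi and Cand\`es(2012)]{SC} M. Soltanolkotabi, E. Cand\`es. A geometric analysis of subspace clustering with outliers. \emph{Ann. Statist.}, 2012.
\bibitem[Vershynin(2012)]{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge, 2012.
\bibitem[Wang et al.(2022)]{WLSB} P. Wang, H. Liu, A. M.-C. So, L. Balzano. Convergence and recovery guarantees of the $K$-subspaces method for subspace clustering. \emph{ICML}, 2022.
\bibitem[Zhang and Zhou(2016)]{ZZ} A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 2016.
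\end{thebibliography}

\end{document}
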